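\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\FB}{\mathcal F_B^{[\alpha,\beta]}}
\newcommand{\M}{\mathfrak M}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\X}{\mathbf X}
\newcommand{\tX}{\tilde{\mathbf X}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{The efficiency cost of robust density estimation\\ over star-shaped density classes}
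\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\M(N,\epsilon)$ be the squared $L_2$ minimax risk over a star-shaped class of densities bounded above and below, when an adversary may replace a fraction $\epsilon$ of the $N$ observations. Liu and Neykov bounded $\M(N,\epsilon)$ by a large constant multiple of $\max\{\M(N,0),\epsilon\}$. We ask whether this constant is a real cost of robustness, and show that it is not. For every such class and all $N$ and $\epsilon$,
\[
\sqrt{\M(N,\epsilon)}\le\sqrt{\M(N,0)}+C\sqrt\epsilon ,
\]
where $C$ depends only on the two density bounds. Thus corruption at any level $\epsilon=o(\M(N,0))$ leaves the minimax risk asymptotically unchanged, leading constant included, even when that constant is unknown. The cross term $\sqrt{\epsilon\,\M(N,0)}$ in the resulting risk bound is unavoidable, already for convex classes. The leading constant can change if the class is not star-shaped, or if the loss is total variation. The proof rests on a stability inequality for posterior means that holds for every finitely supported prior and every adaptive adversary.
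\end{abstract}

\section{Introduction}
The risk of density estimation over a general class $\F$ is usually described up to constant factors. Suppose that $\F$ is star-shaped, is bounded above and below, and has $L_2$ diameter $d$. Its squared $L_2$ minimax risk is then of order $\tau^{*2}\wedge d^2$, where
\[
\tau^*:=\sup\{\tau: N\tau^2\le\log\mathcal M^{\mathrm{loc}}_{\F}(\tau,c)\},
\]
$\log\mathcal M^{\mathrm{loc}}_{\F}$ is the local packing entropy and $c$ is a large constant \citep{SN,LN}. \citet{LN} let an adversary replace a fraction $\epsilon\le1/3$ of the sample, and built an estimator whose risk is at most a constant times $\max\{\tau^{*2},\epsilon\}\wedge d^2$. They proved a matching lower bound under a condition which says, roughly, that $\F$ contains two densities whose total variation distance and squared $L_2$ distance are both of order $\epsilon$.

So the \emph{rate} is unaffected when $\epsilon\ll\tau^{*2}$. The risk itself could still be a hundred times larger than it is with clean data. In classical robust statistics this ratio is the central quantity: \citet{Ans} called the loss of efficiency the premium paid for protection against outliers. In this paper we determine the premium for general star-shaped classes. For most of them neither the clean minimax constant nor an estimator attaining it is known, so we compare the two minimax risks without computing either one.

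\begin{definition}[Density classes]
Let $\mu$ be a Borel probability measure on a compact subset $B$ of a Euclidean space, and let $0<\alpha<\beta<\infty$. We write $\FB$ for the set of measurable $f:B\to[\alpha,\beta]$ with $\int f\,d\mu=1$. A class $\F$ is \emph{star-shaped} with center $f_0\in\F$ if $(1-q)f+qf_0\in\F$ for all $f\in\F$ and $q\in[0,1]$.
\end{definition}

\begin{definition}[Corruption and minimax risk]
Let $\tX=(\tilde X_1,\dots,\tilde X_N)$ be i.i.d.\ from $f\in\F$. A \emph{corruption} $\mathcal C$ is a Markov kernel that turns $\tX$ into the observed sample $\X\in B^N$. It may depend on $f$ and on the estimator. We set
\[
\M(N,\epsilon):=\inf_{\hat\nu}\sup_{f\in\F}\sup_{\mathcal C}\E\|\hat\nu(\X)-f\|_2^2,\qquad \M(N):=\M(N,0),
\]
where $\hat\nu$ ranges over measurable maps into $L_2(\mu)$, and $\mathcal C$ over corruptions that change at most $\epsilon N$ coordinates.
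\end{definition}

\noindent\textit{\textbf{Core Problem:}} Let $\F\subset\FB$ be star-shaped. Does $\epsilon=o(\M(N))$ imply $\M(N,\epsilon)/\M(N)\to1$? If so, how large can the relative loss $\M(N,\epsilon)/\M(N)-1$ be?

\medskip
The answer to the first question is yes. Theorem \ref{thm:main} shows that
\begin{equation}\label{eq:main}
\sqrt{\M(N)}\le\sqrt{\M(N,\epsilon)}\le\sqrt{\M(N)}+C(\alpha,\beta)\sqrt\epsilon
\end{equation}
for all $N$ and $\epsilon$, with no further condition on $\F$. When $\epsilon\le\M(N)$, the relative loss is therefore $O(\sqrt{\epsilon/\M(N)})$. Theorem \ref{thm:sharp} shows that this order is attained.

\begin{remark}
Consider the monotone densities on $[0,1]$ with values in $[1/2,3/2]$, the example of \citet{LN}. Here $\M(N)\asymp N^{-2/3}$. By \eqref{eq:main}, any $o(N^{1/3})$ adversarial observations cost nothing to first order. By their lower bound, the ratio $\M(N,\epsilon)/\M(N)$ diverges once $\epsilon N\gg N^{1/3}$.
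\end{remark}

\begin{remark}
Inequality \eqref{eq:main} does not come from closeness of the two experiments. Replacing $\epsilon N$ observations can multiply a likelihood ratio by $(\beta/\alpha)^{2\epsilon N}$, and $\epsilon N$ may diverge. In fact, under total variation loss any diverging number of corruptions can change the leading constant (Proposition \ref{prop:tv}).
\end{remark}

\subsection{Related Literature}
Entropy bounds for general density classes go back to \citet{LeCam}, \citet{Birge} and \citet{YB}. General robust procedures include the $\rho$-estimators of \citet{BB} for Hellinger loss and the estimator of \citet{CGR} for total variation loss. \citet{LG} and \citet{USP} obtain robust rates for smoothness classes. The nonparametric risk bounds in these works hold up to constant factors.

Robustness without loss of efficiency is mostly studied for finite-dimensional parameters. See \citet{Huber} for location, \citet{Beran} and \citet{BB} for regular parametric models, and \citet{MN} for the mean. \citet{CDMM} approximate the posterior mean robustly in Gaussian mean estimation and linear regression. With clean data, exact nonparametric constants are known for special classes such as ellipsoids \citep{EP}. In all these settings there is an explicit efficient estimator to start from. We know of no earlier result that preserves the minimax constant under corruption for general classes.

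The closest work is \citet{LN}, whose model we use. The differences are as follows.
\begin{enumerate}
\item Their bound has a large constant in front of the clean risk, and ours has the constant one. Given the clean rate, \eqref{eq:main} implies their bound on the minimax risk.
\item At the level of rates, the two sources of error enter through their maximum. At our level of precision they interact through a cross term, whose worst-case order we determine.
\item They construct an explicit tournament over packing sets. We use no entropy, and our estimator comes from a minimax theorem, so it is not explicit.
\end{enumerate}

Several ingredients are borrowed. \citet[Proposition 9]{PW} use the Lipschitz property of log mixture likelihoods in Hamming distance to prove stability of entropy and mutual information. We start from the same property but need stability of the estimation error. We control posterior means by the chain rule, as in \citet{YB}. We control adaptively chosen statistics by a change of measure, in the manner of \citet{RZ}. Lemma \ref{lem:gauss} combines the I-MMSE identity of \citet{GSV} with the argument by which the ``less noisy'' order of \citet{KM} tensorizes. Lemma \ref{lem:cross} is similar in spirit to overlap concentration in Bayes-optimal inference \citep{Barbier}. \citet[Lemma 2.1]{PN} also compare corrupted and clean Bayes risks, but in the opposite direction and up to a factor of two. Our examples rest on the strong converse of channel coding \citep{Wolf}, known in estimation as the all-or-nothing phenomenon \citep{NZ}.

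\subsection{Organization}
Section \ref{sec:lower} gives the examples that limit what can be proved. Section \ref{sec:upper} develops the stability of posterior means and deduces an upper bound for arbitrary bounded classes. Section \ref{sec:risk} specializes it to star-shaped classes and obtains \eqref{eq:main}. Section \ref{sec:disc} lists open questions. The proofs are in the appendices, in the same order.

\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2(\mu)$. The Hamming distance is $\dH$, the Kullback--Leibler divergence is $\KL$, and mutual information is $I(\cdot\,;\cdot)$. Logarithms are natural, and $x_{i:j}=(x_i,\dots,x_j)$. The constants $C,C_0,C_1,C_2$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $\beta$. For sequences, $a_N\sim b_N$ means $a_N/b_N\to1$.

\section{Main Results}
We use the following form of the standard equivalence between KL divergence and squared $L_2$ distance \citep[cf.][]{SN}. It is Taylor's formula for $x\log x$, whose second derivative lies in $[1/\beta,1/\alpha]$ on $[\alpha,\beta]$.

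\begin{lemma}[KL and $L_2$]\label{lem:kl}
For $g,h\in\FB$ we have $\frac1{2\beta}\|g-h\|_2^2\le\KL(g\|h)\le\frac1{2\alpha}\|g-h\|_2^2$.
\end{lemma}

Note also that $\|f-1\|_2^2\le\beta$ on $\FB$. Hence all squared $L_2$ minimax and Bayes risks below are at most $\beta$.

\subsection{Lower Bounds}\label{sec:lower}
In this subsection $B=[0,1]$, $\mu$ is Lebesgue measure, $\alpha=1/2$ and $\beta=3/2$. We fix any sequence $A_N\in(0,1/2]$ with $NA_N\to\infty$, which sets the size of the clean risk. The classes depend on $N$.

One might expect the bound $\M(N,\epsilon)\le\M(N)+C\epsilon$. It is false.

\begin{theorem}[The cross term is necessary]\label{thm:sharp}
Fix $\Delta\in(0,1/4]$ and let $\epsilon_N=3\Delta^2A_N$. There are convex classes $\F_N\subset\FB$ with
\[
\M(N)\sim A_N/4,\qquad \M(N,\epsilon_N)\sim(1+\Delta)A_N/4 .
\]
In particular, $\M(N,\epsilon_N)-\M(N)\sim\sqrt{\epsilon_N\M(N)/12}$, while $\epsilon_N/\M(N)\to12\Delta^2$.
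\end{theorem}

The next two results show that the answer to the Core Problem depends on the shape of the class and on the loss.

\begin{proposition}[Classes that are not star-shaped]\label{prop:nonstar}
For every $\Delta\in(0,1/4]$ there are finite classes $\F_N\subset\FB$ with $\M(N)\sim A_N/4$ and $\M(N,3\Delta A_N)\sim A_N/2$.
\end{proposition}

Letting $\Delta\to0$ slowly, we obtain classes for which corruption at a level $o(\M(N))$ doubles the risk.

\begin{proposition}[Total variation loss]\label{prop:tv}
Let $\M_1$ be defined like $\M$, with the loss $\|\hat\nu-f\|_1$. Suppose that $N\epsilon_N\to\infty$ and $\epsilon_N=o(A_N)$. There are convex classes $\F_N\subset\FB$ with
\[
\M_1(N,0)\sim A_N/4,\qquad \M_1(N,\epsilon_N)\ge(1-o(1))A_N/3 .
\]
\end{proposition}

\subsection{Upper Bound}\label{sec:upper}
We first solve a Bayesian version of the problem. Until Theorem \ref{thm:general}, the set $B$ is finite, $\mu$ charges each of its points, and $\pi$ is a finitely supported prior on $\FB$. Let $r_n$ be the squared $L_2$ Bayes risk of $\pi$ with $n\ge0$ clean observations.

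Once the prior and the adversary are fixed, the statistician can draw a guess $U'$ of the clean sample $U$ from its conditional law given the corrupted data. This guess is close to $U$ in Hamming distance. Viewed on its own, it also has exactly the law of a clean sample. We therefore study triples $(f,U,U')$ such that
\begin{equation}\label{eq:triple}
f\text{ has law }\pi,\qquad U\text{ has law }f^{\otimes N}\text{ given }f,\qquad U'\text{ has the same marginal law as }U.
\end{equation}
The dependence of $U'$ on $(f,U)$ is otherwise arbitrary. Let $a_n$ and $a_n'$ be the ordinary posterior means computed from $U_{1:n}$ and from $U'_{1:n}$. For $n\ge0$ and $s\ge1$ with $n+s\le N$, put
\[
\Lambda(n,s):=r_n-r_{n+s}+\frac{1+\E\,\dH(U,U')}{s}.
\]

\begin{lemma}[Stability of the posterior mean]\label{lem:stable}
Under \eqref{eq:triple}, $\E\|a_n'-a_n\|_2^2\lesssim\Lambda(n,s)$.
\end{lemma}

In words, a few changed observations can move the posterior mean far only at sample sizes where the clean Bayes risk is about to drop. The adversary knows $f$, and could try to point this movement away from $f$. Bounding that effect by the Cauchy--Schwarz inequality would lose the sharp order. The next lemma gives the bound that is needed.

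\begin{lemma}[Near-orthogonality to the error]\label{lem:cross}
Under \eqref{eq:triple}, $|\E\langle f-a_n,\,a_n'-a_n\rangle|\lesssim\Lambda(n,s)$.
\end{lemma}

Averaging over $n$ with suitable weights cancels the term $r_n-r_{n+s}$ exactly.

\begin{proposition}[Bayes risk under corruption]\label{prop:bayes}
Let $f$ have law $\pi$, let $\tX$ be an i.i.d.\ sample of size $N$ from $f$, and let $\X\in B^N$ have any joint law with $(f,\tX)$. For every integer $1\le s\le N$,
\[
\E\big\|f-\E[f\mid\X]\big\|_2^2\le r_{N-s}+C_1\,\frac{1+\E\,\dH(\tX,\X)}{s}.
\]
\end{proposition}

The constant depends neither on the prior nor on the size of $B$. This allows us to return to general $B$ and to remove the prior.

\begin{theorem}[Upper bound for arbitrary classes]\label{thm:general}
Let $\F\subset\FB$ be any nonempty class, and let $1\le s\le N$ be an integer. There is an estimator $\nu^*$ with values in $\FB$ such that, for every $f\in\F$ and every corruption $\mathcal C$,
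\[
\E\|\nu^*(\X)-f\|_2^2\le\M(N-s)+C_1\,\frac{1+\E\,\dH(\tX,\X)}{s}.
\]
\end{theorem}

Thus $k\ge1$ corruptions cost at most $s$ observations plus $O(k/s)$ in risk, for any $s$ we choose.

\subsection{Minimax Risk}\label{sec:risk}
Star-shapedness is used once, to show that losing a few observations has little effect.

\begin{lemma}[Regularity in the sample size]\label{lem:shrink}
If $\F\subset\FB$ is star-shaped and $1\le s\le N/4$ is an integer, then
\[
\M(N-s)\le(1+12s/N)\,\M(N)+2\beta/s .
\]
\end{lemma}

\begin{theorem}[Minimax risk]\label{thm:main}
Let $\F\subset\FB$ be star-shaped and let $N\ge1$.
\begin{enumerate}
\item[(i)] For every $\eta\in(0,1]$ there is an estimator $\nu^*$ such that, for every $f\in\F$ and every corruption $\mathcal C$,
\[
\E\|\nu^*(\X)-f\|_2^2\le(1+\eta)\,\M(N)+C_2\,\frac{1+\E\,\dH(\tX,\X)}{\eta N}.
\]
\item[(ii)] For every $\epsilon\in[0,1]$ we have $\sqrt{\M(N)}\le\sqrt{\M(N,\epsilon)}\le\sqrt{\M(N)}+C\sqrt\epsilon$.
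\end{enumerate}
\end{theorem}

\begin{remark}
The estimator in (i) depends on the chosen premium $\eta$, but not on the corruption level. Only the expected number of corruptions enters, so (i) also covers Huber's contamination model.
\end{remark}

\begin{corollary}[The efficiency cost of robustness]\label{cor:cost}
For $x\in(0,1]$, let $\Gamma(x)$ be the supremum of $\M(N,\epsilon)/\M(N)-1$ over all $N$, all star-shaped $\F\subset\FB$ with $\M(N)>0$, and all $\epsilon\le x\,\M(N)$. Then $\Gamma(x)\lesssim\sqrt x$. In particular,
\begin{equation}\label{eq:free}
\epsilon_N=o(\M(N))\quad\Longrightarrow\quad\M(N,\epsilon_N)\sim\M(N),
\end{equation}
even if $\F$ varies with $N$. In the setting of Section \ref{sec:lower} we also have $\Gamma(x)\ge\sqrt x/4$, so that $\Gamma(x)\asymp\sqrt x$.
\end{corollary}

For \eqref{eq:free}, only the center needs to be bounded below.

\begin{proposition}[Densities that may vanish]\label{prop:zero}
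Implication \eqref{eq:free} holds for star-shaped classes of densities with values in $[0,\beta]$ that have a center $f_0\ge\alpha$.
\end{proposition}

\section{Discussion}\label{sec:disc}
Over a bounded star-shaped class, corruption at level $\epsilon$ adds at most $C\sqrt\epsilon$ to the root minimax risk, and this order is attained. Every exact squared $L_2$ minimax constant for such a class therefore remains valid under corruption at any level that is negligible compared with the risk.

Three questions remain. First, our estimator is a limit of solutions of finite games, and it would be useful to have an explicit one. Second, part (ii) of Theorem \ref{thm:main} chooses $\eta$ using $\epsilon$. We do not know whether one estimator attains that bound for all $\epsilon\ge1/N$ at once. Third, our bound is sharp in the worst case over classes, but not for each class. When the condition of \citet{LN} fails, the leading constant may survive more corruption, and we have not determined how much.

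\newpage
\appendix

\section{Minimax Lower Bounds}
Write $A=A_N$. By \emph{Rademacher functions on an interval} we mean functions that vanish outside it and are independent fair signs under the uniform law on it.

We use a standard guessing bound. Let $\omega$ be uniform on a set of size $M$, and let $\X$ have density $L_\omega$ with respect to $\mu^{\otimes N}$ given $\omega$. Then every guess $\hat\omega(\X)$ and every real $\gamma$ satisfy
\begin{equation}\label{eq:guess}
\PP(\hat\omega=\omega)\le\PP\big(L_\omega(\X)>e^\gamma\big)+e^\gamma/M .
\end{equation}
Indeed, the event $\{\hat\omega=\omega,\ L_\omega\le e^\gamma\}$ has probability at most $M^{-1}\sum_\omega e^\gamma\mu^{\otimes N}(\hat\omega=\omega)=e^\gamma/M$.

\begin{proof}[Proof of Theorem \ref{thm:sharp} and Proposition \ref{prop:nonstar}]
Let $A'=\Delta A$ for the theorem and $A'=A$ for the proposition. In both cases the corruption level is $\epsilon=3\Delta A'$, and $n:=NA'\to\infty$. Let $B_1,B_2$ be disjoint intervals of lengths $A$ and $A'$. Define
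\[
\varphi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad
x_-=\tfrac{1-2\Delta}2,\quad x_0=\tfrac{1-7\Delta/4}2,\quad x_+=\tfrac{1-5\Delta/4}2 .
\]
The function $\varphi$ is strictly increasing on $[0,1)$, and $1/4\le x_-<x_0<x_+<(1-\Delta)/2$. Put $M=\lceil e^{n\varphi(x_0)}\rceil$. For $i\le4^N$ and $j\le M$, take Rademacher functions $u_{ij}$ on $B_1$ and $v_j$ on $B_2$, and set
\[
f_{ij}=1+(u_{ij}+v_j)/2 .
\]
The class is $\conv\{f_{ij}\}$ for the theorem and $\{f_{ij}\}$ for the proposition. The constant estimator $1$ shows that $\M(N,\epsilon)\le(A+A')/4$.

\medskip\noindent\textbf{Step 1: lower bounds.}
Use the uniform prior on the pairs $(i,j)$. Let $\hat p_{ij}$ be the posterior weights given the observed data, and $\hat p_j=\sum_i\hat p_{ij}$. By orthogonality, the Bayes risk is
\begin{equation}\label{eq:bayesorth}
\frac A4\Big(1-\E\sum_{i,j}\hat p_{ij}^2\Big)+\frac{A'}4\Big(1-\E\sum_j\hat p_j^2\Big).
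\end{equation}
With clean data, any two likelihoods differ by a factor of at most $3^N$. Hence $\hat p_{ij}\le(3/4)^N$ and $\M(N)\ge(1-o(1))A/4$.

Now let the adversary select each observation in $B_2$ independently with probability $2\Delta$. It replaces the selected observations by uniform points of $B_2$, unless there are more than $\epsilon N$ of them, in which case it does nothing. The number selected is $\Bin(N,2\Delta A')$, so the exception has probability $o(1)$. Given $(i,j)$, the data are therefore within $o(1)$ in total variation of an i.i.d.\ sample from $q_j+u_{ij}/2$, where $q_j=1+x_-v_j$.

The average over $i$ of $(q_j+u_{ij}/2)^{\otimes N}$ has $\chi^2$ divergence $4^{-N}\{(1+A/4)^N-1\}=o(1)$ from $q_j^{\otimes N}$. So for guessing $j$ we may assume, at a cost $o(1)$, that the data are i.i.d.\ from $q_j$. The log-likelihood $\sum_l\log q_j(X_l)$ then has mean $n\varphi(x_-)$ and variance at most $n$. Apply \eqref{eq:guess} with $\gamma=n\{\varphi(x_-)+\varphi(x_0)\}/2$, together with Chebyshev's inequality. The best probability of guessing $j$, which equals $\E\max_j\hat p_j$, tends to zero. Since $\sum\hat p_{ij}^2\le\sum\hat p_j^2\le\max\hat p_j$, formula \eqref{eq:bayesorth} gives $\M(N,\epsilon)\ge(1-o(1))(A+A')/4$.

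\medskip\noindent\textbf{Step 2: the clean upper bound.}
Let $f=\sum p_{ij}f_{ij}$ be a convex combination, and put $p_j=\sum_ip_{ij}$. The number $n'$ of observations in $B_2$ is $\Bin(N,A')$, so $n'/n\to1$ in probability. Let $\bar v_j$ be the average of $v_j$ over these observations, or $0$ if there are none. Given $n'$, it is an average of independent signs with mean $p_j/2$. The estimator is $1+v_j/2$ for the first $j$ with $\bar v_j\ge x_+$, and is $1$ if there is no such $j$.

We claim that, with probability $1-o(1)$ uniformly in $f$,
\begin{equation}\label{eq:good}
\bar v_j<x_+\text{ whenever }p_j\le1/2,\qquad \bar v_j\ge x_+\text{ whenever }p_j\ge1-\Delta .
\end{equation}
Let $\delta=\{\varphi(x_+)-\varphi(x_0)\}/2$. If $p_j\le\delta$, the signs have likelihood ratio at most $e^{\delta n'}$ with respect to fair signs. Chernoff's bound then gives $\PP(\bar v_j\ge x_+\mid n')\le e^{n'(\delta-\varphi(x_+))}$, and a union bound over at most $M$ indices handles all such $j$. At most $1/\delta$ indices remain, and Chebyshev's inequality handles those. This proves the claim.

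The loss is always at most $2A$, so it suffices to bound it by $A/4$ on the event \eqref{eq:good}. For the finite class, the estimator finds the true $j$ and the loss equals $A/4$. For the convex class there are two cases. If the output is $1$, then $\max_jp_j<1-\Delta$, and the loss is at most
\[
\tfrac A4(1+\Delta)\textstyle\sum_jp_j^2\le\tfrac A4(1+\Delta)(1-\Delta)\le\tfrac A4 .
\]
If the output is $1+v_j/2$, then $p:=p_j>1/2$, and the loss is at most
\[
\tfrac A4\{p^2+(1-p)^2+2\Delta(1-p)^2\}\le\tfrac A4\{p^2+2(1-p)^2\}\le\tfrac A4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tv}]
Let $B_1,B_2$ be disjoint intervals of lengths $A$ and $\epsilon_N/2$, and let $v$ be a Rademacher function on $B_2$. Let $u$ and $w_i$, $i\le4^N$, vanish outside $B_1$ and be independent under the uniform law on $B_1$. Here $u$ is a fair sign, and $w_i$ equals $-1$ with probability $2/3$ and $2$ with probability $1/3$. The $w_i$ are centered and orthogonal, with $\|w_i\|_2^2=2A$. Let $\F_N$ be the convex hull of the densities
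\[
f_{\zeta,i}=1+\zeta(uw_i+v)/4,\qquad\zeta\in\{-1,1\},\quad i\le4^N .
\]

Each $f\in\F_N$ has the form $1+\frac14\sum_ic_iuw_i+\frac14cv$, with $\sum|c_i|\le1$ and $c=\sum c_i$. Let $\hat c$ be four times the average of $v$ over the clean observations in $B_2$, or $0$ if there are none. Since $N\epsilon_N\to\infty$, we have $\E|\hat c-c|\to0$ uniformly in $f$. The estimator $1-\hat cu/4$ has $L_1$ loss at most
\[
\tfrac14\textstyle\sum_i|c_i|\,\|u(w_i+1)\|_1+\tfrac A4|\hat c-c|+\tfrac{\epsilon_N}8 .
\]
As $\|u(w_i+1)\|_1=A$, this gives $\M_1(N,0)\le(1+o(1))A/4$.

For the lower bounds, use the uniform prior on $(\zeta,i)$. After clipping, any estimate has the form $1+g/4$ with $|g|\le2$. Since $w_i$ takes two values on $B_1$, we can write there
\[
|\zeta uw_i-g|=\phi_\zeta+\psi_\zeta w_i,\qquad
\phi_\zeta=\tfrac23|\zeta u+g|+\tfrac13|2\zeta u-g|,\qquad
\psi_\zeta=\tfrac13\big(|2\zeta u-g|-|\zeta u+g|\big).
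\]
On $B_1$ we have $|\psi_\zeta|\le1$, $1\le\phi_\zeta\le4$ and $(\phi_1+\phi_{-1})/2\ge4/3$. Bessel's inequality gives $\sum_i\langle\psi_\zeta,w_i\rangle^2\le2A^2$. Suppose that all posterior weights are at most $(3/4)^N$. By Cauchy--Schwarz, the posterior expected loss is then at least
\begin{equation}\label{eq:tvpost}
\frac14\sum_{\zeta=\pm1}\PP(\zeta\mid\X)\int_{B_1}\phi_\zeta\,d\mu-o(A),
\end{equation}
uniformly in $g$. The bound on the weights holds for clean data, so $\M_1(N,0)\ge(1-o(1))A/4$.

Now let the adversary replace all observations in $B_2$ by uniform points of $B_2$ whenever its budget allows this, which happens with probability $1-o(1)$. The loss on $B_1$ is at most $A$. At a cost $o(A)$ we may thus assume that the data are i.i.d.\ from $1+\zeta uw_i/4$. The bound on the weights holds again. For each $\zeta$, the law of the data averaged over $i$ has $\chi^2$ divergence at most $4^{-N}(1+A/8)^N=o(1)$ from $\mu^{\otimes N}$. Hence $\PP(\zeta\mid\X)\to1/2$ in probability, and the expectation of \eqref{eq:tvpost} is at least $(1-o(1))A/3$.
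\end{proof}

\section{Minimax Upper Bound}
Assume \eqref{eq:triple}. Let $\pi_m$ and $\pi_m'$ be the posteriors computed from $U_{1:m}$ and $U'_{1:m}$, so that their means are $a_m$ and $a_m'$. Changing one observation changes each likelihood, and also the normalizing constant, by a factor of at most $\beta/\alpha$. Therefore
\begin{equation}\label{eq:K}
\E\,\KL(\pi_m'\|\pi_m)\le K:=2\log(\beta/\alpha)\,\E\,\dH(U,U')\qquad\text{for all }m\le N .
\end{equation}
Posterior means form a martingale, and $U'$ has the law of $U$. Therefore
\begin{equation}\label{eq:mart}
\E\|a_m-a_n\|_2^2=\E\|a_m'-a_n'\|_2^2=r_n-r_m\qquad\text{for }n\le m\le N .
\end{equation}
Write $D=r_n-r_{n+s}$. For a prior $\sigma$, let $P_\sigma=\sum_g\sigma(g)g^{\otimes s}$ be the marginal law of $s$ observations.

\begin{proof}[Proof of Lemma \ref{lem:stable}]
The direction $a_n'-a_n$ may depend heavily on the later observations $U_{n+1:n+s}$. We first replace it by a nearby direction that carries little information about them. We then test that direction on these observations in two ways.

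Given $(f,U,U')$, draw independently a vector $Y=(Y_1,\dots,Y_s)$ from $P_{\pi_n'}$ and a density $g$ from $\pi'_{n+s}$.

\medskip\noindent\textbf{Step 1: the substitute direction.}
Let $b_j$ and $b_j'$ be the posterior means obtained by updating $\pi_n$ and $\pi_n'$ with $Y_{1:j}$. They are the conditional densities of $Y_{j+1}$ under $P_{\pi_n}$ and $P_{\pi_n'}$. The chain rule, data processing and \eqref{eq:K} give
\[
\sum_{j=0}^{s-1}\E\,\KL(b_j'\|b_j)=\E\,\KL(P_{\pi_n'}\|P_{\pi_n})\le K .
\]
By Lemma \ref{lem:kl}, there is a nonrandom $j<s$ with $\E\|b_j-b_j'\|_2^2\le2\beta K/s$. The vector $(U'_{1:n},Y_{1:j})$ has the law of $U_{1:n+j}$, so $\E\|b_j'-a_n'\|_2^2=r_n-r_{n+j}\le D$. Define
\[
v=b_j-a_n,\qquad z=a'_{n+s}-a_n .
\]
Since $v-z=(b_j-b_j')+(b_j'-a_n')+(a_n'-a'_{n+s})$, these bounds and \eqref{eq:mart} yield
\begin{equation}\label{eq:vz}
\E\|v-z\|_2^2\le6\beta K/s+6D .
\end{equation}
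Note that $|v|\le\beta$, and that $v$ is a function of $(U_{1:n},Y)$ alone.

\medskip\noindent\textbf{Step 2: two reference laws.}
Let $\PP_1$ be the law of $(U_{1:n+s},Y)$, and let $\PP_2$ be the law of $(U_{1:n+s},Y,g)$. We define laws $\QQ_1$ and $\QQ_2$ on the same spaces. Under both, $U_{1:n}$ has its true law and $Y$ is then drawn from $P_{\pi_n}$. The remaining variables are conditionally independent of $Y$ given $U_{1:n}$:
\begin{itemize}
\item under $\QQ_1$, the observations $U_{n+1:n+s}$ are i.i.d.\ from $a_n$;
\item under $\QQ_2$, the density $g$ is drawn from $\pi_n$, and $U_{n+1:n+s}$ are i.i.d.\ from $g$.
\end{itemize}
By Bayes' rule, under $\QQ_2$ the vector $U_{1:n+s}$ has its true law, and given this vector $(Y,g)$ has law $P_{\pi_n}\otimes\pi_{n+s}$. Under $\PP_2$ the corresponding conditional law is $\E[P_{\pi_n'}\otimes\pi'_{n+s}\mid U_{1:n+s}]$. Convexity of the divergence and \eqref{eq:K} give
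\begin{equation}\label{eq:Q2}
\KL(\PP_2\|\QQ_2)\le2K .
\end{equation}
For $\PP_1$, apply the chain rule in the order $U_{1:n}$, $U_{n+1:n+s}$, $Y$, and bound the term for $Y$ in the same way. By Lemma \ref{lem:kl} and \eqref{eq:mart},
\begin{equation}\label{eq:Q1}
\KL(\PP_1\|\QQ_1)\le\sum_{i=0}^{s-1}\E\,\KL(a_{n+i}\|a_n)+K\le\frac{sD}{2\alpha}+K .
\end{equation}

\medskip\noindent\textbf{Step 3: change of measure.}
Let $\lambda=1/(4\beta)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, every $h\in\FB$ satisfies
\[
\int e^{\pm\lambda v}h\,d\mu\le\exp\big(\pm\lambda\langle v,h\rangle+\tfrac\lambda4\|v\|_2^2\big).
\]
Put $\bar v=s^{-1}\sum_{i=1}^sv(U_{n+i})$, and define
\[
S_1=s\lambda\big(\bar v-\langle v,a_n\rangle-\tfrac14\|v\|_2^2\big),\qquad
S_2=s\lambda\big(\langle v,g\rangle-\bar v-\tfrac14\|v\|_2^2\big).
\]
Conditioning on $(U_{1:n},Y)$, and also on $g$ in the case of $S_2$, shows that $\E_{\QQ_l}e^{S_l}\le1$ for $l=1,2$. The variational formula for the divergence then gives $\E S_l\le\KL(\PP_l\|\QQ_l)$.

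Add these two inequalities. The empirical term $\bar v$ cancels. Moreover $\E\langle v,g-a_n\rangle=\E\langle v,z\rangle$, because $\E[g\mid U,U',Y]=a'_{n+s}$. By \eqref{eq:Q2} and \eqref{eq:Q1},
\[
\E\|z\|_2^2-\E\|v-z\|_2^2=\E\big[2\langle v,z\rangle-\|v\|_2^2\big]\le8\beta\Big(\frac D{2\alpha}+\frac{3K}s\Big).
\]
With \eqref{eq:vz}, this gives $\E\|z\|_2^2\lesssim D+K/s$. Finally, $\E\|a_n'-a_n\|_2^2\le2\E\|z\|_2^2+2D$.
\end{proof}

The proof of Lemma \ref{lem:cross} uses an auxiliary Gaussian observation. As $B$ is finite, $L_2(\mu)$ is a Euclidean space. Let $Z$ be a standard Gaussian vector in it, independent of everything else. For a finitely valued random vector $V$, let $G(V)$ be the KL divergence of the law of $V+Z$ from the law of $Z$. The usual decomposition of mutual information reads
\begin{equation}\label{eq:G}
G(V)=\tfrac12\E\|V\|_2^2-I(V;V+Z).
\end{equation}

\begin{lemma}[Correlation bound]\label{lem:corr}
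For any finitely valued random vectors $V,V'$,
\[
|\E\langle V,V'\rangle|\le4I(V;V')+2G(V)+2G(V').
\]
\end{lemma}

\begin{proof}
Let $T=(V+V')/\sqrt2$ and $W=T+Z$. By the chain rule,
\[
I(V,V';W)=I(V';W)+I(V;W\mid V')\le I(V;V')+I(V';W\mid V)+I(V;W\mid V').
\]
Apply \eqref{eq:G} conditionally and use $G\ge0$. This bounds the last two terms by $\frac14\E\|V'\|_2^2$ and $\frac14\E\|V\|_2^2$. Again by \eqref{eq:G}, the left side equals $\frac14\E\|V+V'\|_2^2-G(T)$. Hence
\[
\tfrac12\E\langle V,V'\rangle\le I(V;V')+G(T).
\]
Let $Z'$ be an independent copy of $Z$. The divergence of the law of $(V+Z,V'+Z')$ from that of $(Z,Z')$ equals $I(V+Z;V'+Z')+G(V)+G(V')$. Applying the map $(x,y)\mapsto(x+y)/\sqrt2$ and data processing, we obtain $G(T)\le I(V;V')+G(V)+G(V')$. This bounds $\E\langle V,V'\rangle$ from above. For the other sign, replace $V'$ by $-V'$.
\end{proof}

For a finitely supported prior $\sigma$ on $\FB$ with mean $\bar\sigma$, and $\theta$ drawn from $\sigma$, write $G_t(\sigma,a)=G(\sqrt t(\theta-a))$. This quantity is convex in $\sigma$, and \eqref{eq:G} gives
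\begin{equation}\label{eq:shift}
G_t(\sigma,a)=G_t(\sigma,\bar\sigma)+\tfrac t2\|\bar\sigma-a\|_2^2 .
\end{equation}
The I-MMSE identity \citep{GSV} states that, for a random vector $\theta$ with finite second moment,
\[
\frac d{dt}I(\theta;\sqrt t\theta+Z)=\frac12\E\big\|\theta-\E[\theta\mid\sqrt t\theta+Z]\big\|_2^2 .
\]
Together with \eqref{eq:G}, it yields
\begin{equation}\label{eq:immse}
\frac d{dt}G_t(\sigma,a)=\frac12\E\big\|\E[\theta\mid\sqrt t\theta+Z]-a\big\|_2^2 .
\end{equation}

\begin{lemma}[The Gaussian observation is weak]\label{lem:gauss}
For $t=s/(4\beta)$ we have $\E\,G_t(\pi_n,a_n)\le(sD+\beta)/(2\alpha)$.
\end{lemma}

\begin{proof}
Fix a prior $\sigma$ with mean $a$. Draw $\theta$ from $\sigma$, and then $Y_1,Y_2,\dots$ i.i.d.\ from $\theta$. Put $W_u=\sqrt u(\theta-a)+Z$ and $m_{u,j}=\E[\theta\mid W_u,Y_{1:j}]$. Let $\Psi_j(u)$ be the divergence of the law of $(W_u,Y_{1:j})$ from the product of the law of $Z$ and $a^{\otimes j}$.

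The chain rule gives $\Psi_{j+1}(u)-\Psi_j(u)=\E\,\KL(m_{u,j}\|a)$. It also gives $\Psi_j(u)=\Psi_j(0)+\E\,G_u(\sigma_j,a)$, where $\sigma_j$ is the posterior given $Y_{1:j}$. By \eqref{eq:immse} and Lemma \ref{lem:kl},
\[
\Psi_j'(u)=\tfrac12\E\|m_{u,j}-a\|_2^2\le\beta\{\Psi_{j+1}(u)-\Psi_j(u)\}.
\]
For $0\le u\le t$, let $p_j(u)$ be the Poisson probabilities with mean $\beta(t-u)$, and put $\Phi(u)=\sum_jp_j(u)\Psi_j(u)$. The derivatives $\Psi_j'$ are uniformly bounded and $\Psi_j$ grows at most linearly in $j$, so we may differentiate termwise:
\[
\Phi'(u)=\sum_jp_j(u)\big[\Psi_j'(u)-\beta\{\Psi_{j+1}(u)-\Psi_j(u)\}\big]\le0 .
\]
Let $J$ be Poisson with mean $\beta t=s/4$. We have shown that
\[
G_t(\sigma,a)=\Phi(t)\le\Phi(0)=\sum_{j\ge0}\PP(J>j)\,\E\,\KL(m_{0,j}\|a).
\]
Take $\sigma=\pi_n$ and average over $U_{1:n}$. By Lemma \ref{lem:kl} and the martingale property,
\[
\E\,G_t(\pi_n,a_n)\le\frac1{2\alpha}\sum_{j\ge0}\PP(J>j)(r_n-r_{n+j})\le\frac{sD+\beta\,\E(J-s)_+}{2\alpha}.
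\]
Finally, $\E(J-s)_+\le\E e^{J-s}=e^{s(e-1)/4-s}\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
Given $(f,U,U')$, draw $\theta$ from $\pi_n'$. Put $t=s/(4\beta)$, $V=\sqrt t(f-a_n)$ and $V'=\sqrt t(\theta-a_n)$. Then
\[
\E\langle V,V'\rangle=t\,\E\langle f-a_n,a_n'-a_n\rangle .
\]
We apply Lemma \ref{lem:corr} conditionally on $U_{1:n}$ and average its three terms.

First, by convexity and \eqref{eq:K},
\[
I(f;\theta\mid U_{1:n})\le\E\,\KL\big(\E[\pi_n'\mid f,U_{1:n}]\,\big\|\,\pi_n\big)\le K .
\]
Second, the conditional law of $f$ is $\pi_n$, so the conditional value of $G(V)$ is $G_t(\pi_n,a_n)$. Third, the conditional law of $\theta$ is $\E[\pi_n'\mid U_{1:n}]$. By convexity and \eqref{eq:shift}, the conditional value of $G(V')$ has mean at most
\[
\E\,G_t(\pi_n',a_n)=\E\,G_t(\pi_n',a_n')+\tfrac t2\E\|a_n'-a_n\|_2^2 .
\]
Since $\pi_n'$ has the same law as $\pi_n$, we conclude that
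\[
|\E\langle f-a_n,a_n'-a_n\rangle|\le\frac{4K+4\E\,G_t(\pi_n,a_n)}t+\E\|a_n'-a_n\|_2^2 .
\]
Lemmas \ref{lem:gauss} and \ref{lem:stable} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bayes}]
Let $R=\E\|f-\E[f\mid\X]\|_2^2$, $\kappa=\E\,\dH(\tX,\X)$ and $U=\tX$. Draw $U'$ from the conditional law of $\tX$ given $\X$, conditionally independently of $(f,\tX)$. The pairs $(U',\X)$ and $(U,\X)$ have the same law. So \eqref{eq:triple} holds, and $\E\,\dH(U,U')\le2\kappa$.

Since $a_n'$ is a randomized estimator based on $\X$, its risk is at least $R$. Thus
\[
R\le\E\|f-a_n'\|_2^2=r_n-2\E\langle f-a_n,a_n'-a_n\rangle+\E\|a_n'-a_n\|_2^2 .
\]
By Lemmas \ref{lem:stable} and \ref{lem:cross}, there is a constant $C_0\ge\beta$ such that
\begin{equation}\label{eq:onestep}
R\le(1+C_0)r_n-C_0r_{n+m}+C_0(1+\kappa)/m\qquad\text{whenever }n\ge0,\ m\ge1,\ n+m\le N .
\end{equation}

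Set $n_0=N-s$, and for $j\ge0$ define $m_j=\lfloor s/(2(j+1)^2)\rfloor$ and $n_{j+1}=n_j+m_j$. Since $\sum_jm_j\le s$, all $n_j$ are at most $N$. For every $j\ge0$,
\begin{equation}\label{eq:jstep}
R\le(1+C_0)r_{n_j}-C_0r_{n_{j+1}}+4C_0(1+\kappa)(j+1)^2/s .
\end{equation}
If $m_j\ge1$, this follows from \eqref{eq:onestep} and $m_j\ge s/(4(j+1)^2)$. If $m_j=0$, then $n_{j+1}=n_j$ and the last term exceeds $\beta\ge R$.

Let $\rho=C_0/(1+C_0)$, and average \eqref{eq:jstep} with the weights $(1-\rho)\rho^j$. The Bayes risks contribute the telescoping sum $\sum_j(\rho^jr_{n_j}-\rho^{j+1}r_{n_{j+1}})=r_{N-s}$. Also $\sum_j(1-\rho)\rho^j(j+1)^2=(1+\rho)/(1-\rho)^2\le2(1+C_0)^2$. The claim follows with $C_1=8C_0(1+C_0)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\lambda=C_1/s$ and $\bar R=\M(N-s)+\lambda$. The set $\FB$ is closed and convex in $L_2(\mu)$, so by projection we may assume that all estimators take values in it. For an estimator $\nu$ and $f\in\FB$, define
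\[
h(\nu,f;x)=\sup_{y\in B^N}\big\{\|\nu(y)-f\|_2^2-\lambda\,\dH(x,y)\big\}\in[0,\beta^2].
\]

\medskip\noindent\textbf{Step 1: $B$ and $\F$ finite.}
Let the statistician choose a map $\nu:B^N\to\conv\F$. Let nature choose a distribution on the finitely many pairs $(f,c)$ with $f\in\F$ and $c:B^N\to B^N$. The payoff is
\[
\E\big[\|\nu(c(\tX))-f\|_2^2-\lambda\,\dH(\tX,c(\tX))\big].
\]
Both strategy sets are compact and convex. The payoff is continuous, convex in $\nu$ and linear in nature's strategy. Against any strategy of nature, the posterior mean given $c(\tX)$ has payoff at most $r_{N-s}+\lambda\le\bar R$, by Proposition \ref{prop:bayes}. The minimax theorem \citep{Sion} gives a single $\nu$ with payoff at most $\bar R$ against every $(f,c)$. Maximizing over $c$, we get $\E_fh(\nu,f;\tX)\le\bar R$ for all $f\in\F$.

\medskip\noindent\textbf{Step 2: discretization.}
Now let $B$ and $\F$ be general, and keep $N$ fixed. For $f,g,\nu\in\FB$,
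\begin{equation}\label{eq:cont}
\operatorname{TV}(f^{\otimes N},g^{\otimes N})\le N\|f-g\|_2,\qquad
\big|\|\nu-f\|_2^2-\|\nu-g\|_2^2\big|\le2\beta\|f-g\|_2 .
\end{equation}
As $L_2(\mu)$ is separable, there is a sequence $f_1,f_2,\dots$ that is dense in $\F$. For each $m$, choose a finite Borel partition of $B$ into cells of positive measure such that the cellwise averages $f_{i,m}$ of $f_i$ satisfy $\|f_{i,m}-f_i\|_2\le1/m$ for $i\le m$.

By \eqref{eq:cont}, the clean minimax risk of $\{f_{i,m}:i\le m\}$ with $N-s$ observations is at most $\M(N-s)+O(1/m)$. The cell labels are sufficient for this class, and passing to labels does not increase Hamming distances. Step 1 and \eqref{eq:cont} therefore give an estimator $\nu_m$, depending only on the labels, such that the simple functions $h_{m,i}=h(\nu_m,f_i;\cdot)$ satisfy
\[
\E_{f_i}h_{m,i}(\tX)\le\bar R+O(1/m)\qquad\text{for }i\le m .
\]

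\medskip\noindent\textbf{Step 3: passage to the limit.}
The vectors $(2^{-i}h_{m,i})_{i\ge1}$ form a bounded sequence in the Hilbert space $L_2(\mu^{\otimes N};\ell_2)$. Use weak compactness and Mazur's lemma, and pass to a subsequence. We obtain finitely supported convex weights $(w_{l,m})_{m\ge l}$ such that, outside one null set, $\sum_mw_{l,m}h_{m,i}$ converges as $l\to\infty$ to a function $h_i$, for every $i$. By bounded convergence, $\E_{f_i}h_i(\tX)\le\bar R$.

Put $\bar\nu_l=\sum_mw_{l,m}\nu_m$. Let $\nu^*(y)$ be the element of least norm in
\[
\bigcap_{l\ge1}\overline{\conv}\{\bar\nu_k(y):k\ge l\}.
\]
This set is nonempty by weak compactness. Least-norm elements converge along monotone sequences of bounded closed convex sets in a Hilbert space. So $\nu^*(y)$ is the limit, as $l'\to\infty$ and then $l\to\infty$, of the least-norm element of $\conv\{\bar\nu_k(y):l\le k\le l'\}$. The latter is a simple function of $y$, and hence $\nu^*$ is measurable.

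By convexity of the loss, for all $i$, all $y$ and all $x$ outside the null set,
\[
\|\nu^*(y)-f_i\|_2^2\le\limsup_{l\to\infty}\|\bar\nu_l(y)-f_i\|_2^2\le h_i(x)+\lambda\,\dH(x,y).
\]
Take any $f\in\F$ and any corruption, and put $x=\tX$ and $y=\X$. By \eqref{eq:cont},
\[
\E\|\nu^*(\X)-f\|_2^2\le\bar R+\lambda\,\E\,\dH(\tX,\X)+(N\beta^2+2\beta)\|f-f_i\|_2 .
\]
The last term can be made arbitrarily small by the choice of $i$.
\end{proof}

\section{Minimax Risk}

\begin{proof}[Proof of Lemma \ref{lem:shrink}]
Let $f_0$ be a center of $\F$, and let $q=2s/N\le1/2$. A sample of size $N$ from $(1-q)f+qf_0\in\F$ can be generated as follows. Mark each position independently with probability $q$. Fill the marked positions with draws from $f_0$, and the others with draws from $f$. Let $E$ be the event that at least $s$ positions are marked. Chernoff's bound gives $\PP(E)\ge1-e^{-s/4}$.

With $N-s$ observations from $f$, we can simulate this sample conditionally on $E$. Given an estimator $\nu$ for sample size $N$, apply it to the simulated sample and output $(\nu-qf_0)/(1-q)$. The loss is nonnegative, so the risk of this procedure is at most the maximal risk of $\nu$ divided by $(1-q)^2\PP(E)$. Averaging over the auxiliary randomness does not increase the risk. Since $(1-q)^{-2}\le1+6q$ on $[0,1/2]$,
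\[
(1-e^{-s/4})\,\M(N-s)\le(1+12s/N)\,\M(N).
\]
It remains to note that $e^{-s/4}\M(N-s)\le2\beta/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) If $\eta N<12$, the constant estimator $1$ suffices, provided that $C_2\ge12\beta$. Otherwise take $s=\lfloor\eta N/12\rfloor\ge\eta N/24$, and combine Theorem \ref{thm:general} with Lemma \ref{lem:shrink}. This gives the claim with $C_2=24(C_1+2\beta)$.

(ii) The first inequality is clear. If $\epsilon N<1$, no observation can be changed and $\M(N,\epsilon)=\M(N)$. Otherwise $1+\dH(\tX,\X)\le2\epsilon N$. Apply (i) with $\eta=\sqrt{\epsilon/\M(N)}$ if $\epsilon\le\M(N)$, and with $\eta=1$ if not. In both cases
\[
\M(N,\epsilon)\le\M(N)+(1+2C_2)\sqrt{\epsilon\,\M(N)}+2C_2\epsilon\le\big(\sqrt{\M(N)}+(1+C_2)\sqrt\epsilon\big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
Theorem \ref{thm:main}(ii) gives $\Gamma(x)\le2C\sqrt x+C^2x$. For the lower bound, take $\Delta=\sqrt x/4$ in Theorem \ref{thm:sharp}. Then $\epsilon_N/\M(N)\to3x/4<x$, and the relative loss tends to $\sqrt x/4$.
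\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zero}]
We use the mixing device of \citet{YB}. Fix $q\in(0,1)$. The class $\F_q=(1-q)\F+qf_0$ is a star-shaped subset of $\F$, and its members take values in $[q\alpha,\beta]$. Replace each observation, independently with probability $q$, by a draw from $f_0$. This turns an $\epsilon$-corrupted sample from $f$ into an $\epsilon$-corrupted sample from $(1-q)f+qf_0$. Estimate the latter density and invert the affine map. The clean minimax risk of $\F_q$ is at most that of $\F$, so Theorem \ref{thm:main}(ii) yields
\[
\sqrt{\M(N,\epsilon)}\le\frac{\sqrt{\M(N)}+C(q\alpha,\beta)\sqrt\epsilon}{1-q}.
\]
If $\epsilon_N=o(\M(N))$, it follows that $\limsup_N\M(N,\epsilon_N)/\M(N)\le(1-q)^{-2}$. Now let $q\to0$.
\end{proof}

\end{document}
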